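# Phase Coexistence in Multiuser Detection with an Unknown Number of Users: Counting the Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-point equation for the multiuser efficiency of large randomly spread CDMA with equal-power BPSK users, each active with probability $\alpha$. Tauste Campo, Guillén i Fàbregas and Biglieri described its solutions through a high-SNR approximation. We treat the exact equation. It has at most three solutions at every SNR if $\alpha\le 4/5$ or $\alpha$ is close enough to $1$, and for every $\alpha$ if the SNR exceeds an absolute constant. In these cases we determine the coexistence region and show that the true multiuser efficiency jumps at most once as the load grows. Some restriction is necessary: for every $\alpha\in[7/8,9/10]$, at least five solutions occur on an open set of loads and SNRs. For each fixed $\alpha\in(0,1)$ we also give sharp high-SNR expansions of the transition load, the critical load and the load at which the jump occurs.

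## I. Introduction

A receiver that does not know which users are active must detect activity and data together. In a large randomly spread CDMA system, its performance is governed by a scalar fixed-point equation [2], [3]. This equation may have several solutions, and the loads at which they appear and disappear separate the operating regimes of the detector.

Tauste Campo, Guillén i Fàbregas and Biglieri [1] studied these loads for BPSK users with activity rate $\alpha\in(0,1)$. Their main theorem states that coexistence of solutions requires an SNR of at least $13.67$ dB. At high SNR, it places the transition and critical loads between bounds whose ratio is $\pi/2$, and describes one good and one bad interval of solutions. The proof counts the critical points of an elementary function, obtained by replacing the minimum mean-square error (MMSE) with high-SNR bounds.

Later work settled related questions. Alvarado *et al.* [4] found the leading high-SNR term of the MMSE of finite constellations. For Gaussian spreading, the replica formula was proved in [5] under a single-crossing hypothesis, in [6] assuming at most three stationary points, and in [7] without either hypothesis. Thresholds for message passing have been expressed as extrema of functions of the MMSE [8], [9], and we use the same elementary reduction. To our knowledge, none of these works determines the number of solutions for the ternary input of [1].

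Our main result counts the solutions of the exact equation at every SNR when $\alpha\le4/5$ or $\alpha$ is near $1$, and for all $\alpha$ above an absolute SNR threshold. In these cases it verifies the three-point assumption of [6] for this input. It also shows that the assumption fails at suitable SNRs and loads when $7/8\le\alpha\le9/10$. We then replace the load bounds of [1] by sharp expansions. Two statements of [1] turn out to need correction: the $13.67$ dB condition fails at $\alpha=0.95$, and the lower bound on the transition load fails at $\alpha=0.99$.

Section II recalls the model. Section III describes the shape of the MMSE, and Section IV derives the results on the system load. Section V concludes. The proofs are in the appendices. Their numerical content is limited to evaluating elementary functions at finitely many listed points.

## II. System Model

There are $K$ potential users and $N$ chips, and the load is $\beta=K/N$. The received vector is $\boldsymbol y=\sqrt\gamma\,\boldsymbol S\boldsymbol b+\boldsymbol z$, where $\boldsymbol S$ has i.i.d. centered entries of variance $1/N$, $\boldsymbol z$ is standard Gaussian, and $\gamma$ is the SNR per active user. The entries of $\boldsymbol b$ are independent copies of $X$, where
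$$\Pr\{X=0\}=1-\alpha,\qquad \Pr\{X=1\}=\Pr\{X=-1\}=\alpha/2,\qquad 0<\alpha\le1 .$$

### A. The equivalent scalar channel

Let $Y=\sqrt s\,X+Z$, with $Z$ standard Gaussian and independent of $X$. Write $M(s)=\mathbb E\operatorname{Var}(X|Y)$ and $I(s)=I(X;Y)$, in nats. In terms of the effective SNR $s=\eta\gamma$, the equation for the multiuser efficiency $\eta$ is [3]
$$\frac1s=\frac1\gamma+\beta M(s).\tag{1}$$
The *true* solution is the one that minimizes the free energy
$$\mathcal F(s)=I(s)+\frac1{2\beta}\Big(\frac s\gamma-1-\ln\frac s\gamma\Big).\tag{2}$$

### B. A note on the results used

Our theorems concern (1) and (2), and need no replica assumption. A dot denotes $d/ds$ at fixed $\alpha$. We use three published facts.

- $\dot I=M/2$ [10].
- For a bounded input, $M$ is real analytic on $(0,\infty)$ and $\dot M=-\mathbb E[\operatorname{Var}(X|Y)^2]$ [11].
- Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa's theorem [12]).

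## III. Large-System Multiuser Efficiency and the MMSE

The solutions of (1) are controlled by the functions
$$D(s)\triangleq-s^2\dot M(s)>0,\qquad \Gamma(s)\triangleq\frac1s-\frac{M(s)}{D(s)} .$$
Differentiation gives
$$\dot\Gamma=\frac{M\dot D}{D^2},\qquad \frac{d}{ds}(sM)=-D\Gamma,\qquad \frac{d^2}{ds^2}(sM)=-\frac{\dot D}{s}.\tag{3}$$
We first record the limiting behavior. The leading term of $M$ below is a special case of [4, Theorem 2].

**Lemma III.1.** For every $\alpha\in(0,1]$, $\Gamma\to-\infty$ as $s\to0$, while $D\to0$ and $s\Gamma\to1$ as $s\to\infty$. For fixed $\alpha<1$, let $\lambda=\ln(2(1-\alpha)/\alpha)$. Then, as $s\to\infty$,
$$M=\sqrt{\frac{\pi\alpha(1-\alpha)}s}\,e^{-s/8}\Big(1-\frac{\pi^2+\lambda^2}{2s}+O(s^{-2})\Big),\qquad \Gamma=\frac1s-\frac8{s^2}+O(s^{-3}).\tag{4}$$

*Proof:* See Appendix A.

Counting solutions also requires control at intermediate values of $s$, which the next theorem provides.

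**Theorem III.2.** There are absolute constants $s_\infty<\infty$ and $\alpha_1<1$ with the following properties.

(a) For every $\alpha$, $\dot D>0$ on $(0,3]$. For $\alpha\ge4/5$, $\dot D<0$ on $[s_\infty,\infty)$.

(b) If $\alpha\le4/5$ or $\alpha\ge\alpha_1$, then $D$ has exactly one critical point, a nondegenerate maximum.

(c) For every $\alpha$, $\dot D(s)\le0$ implies $\Gamma(s)>0$. The function $sM(s)$ has exactly one critical point $s_0=s_0(\alpha)$, a nondegenerate maximum.

(d) If $7/8\le\alpha\le9/10$, then $D$ has a strict local minimum in $(0,\infty)$.

*Proof:* See Appendices B and C.

## IV. Maximum System Load and Phase Coexistence

### A. Number of solutions of the fixed-point equation

As in [1], write (1) as $\beta=\Upsilon(s)$ for $0<s\le\gamma$. Here
$$\Upsilon(s)\triangleq\frac{1/s-1/\gamma}{M(s)},\qquad \dot\Upsilon=\frac{D}{s^2M^2}\Big(\Gamma-\frac1\gamma\Big).\tag{5}$$
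By Lemma III.1, $\Gamma$ attains a positive maximum. Put $\gamma_c(\alpha)\triangleq1/\max_s\Gamma(s)$.

**Definition IV.1.** The *transition load* $\beta_\star$ and the *critical load* $\beta^\star$ are the infimum and supremum of the loads at which (1) has several solutions. The *good region* $\mathcal R_g$ consists of the largest solutions $\eta$ for $0\le\beta\le\beta^\star$. The *bad region* $\mathcal R_b$ consists of the smallest solutions $\eta$ for $\beta\ge\beta_\star$.

These notions agree with those of [1] in the three-solution setting considered there. Part (a) of our main theorem is elementary, while parts (b) and (c) rest on Theorem III.2.

**Theorem IV.2.** There is an absolute constant $\gamma_0$ such that the following holds for $\alpha\in(0,1]$.

(a) Equation (1) has several solutions at some load if and only if $\gamma>\gamma_c(\alpha)$.

(b) Let $\gamma>\gamma_c(\alpha)$, and assume that
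$$\alpha\le4/5,\qquad\text{or}\qquad\alpha\ge\alpha_1,\qquad\text{or}\qquad\gamma\ge\gamma_0 .$$
Then $\Gamma(s)=1/\gamma$ has exactly two roots $s_m<s_M$, and
$$\beta_\star=\Upsilon(s_m),\quad \beta^\star=\Upsilon(s_M),\quad \mathcal R_b=(0,s_m/\gamma],\quad \mathcal R_g=[s_M/\gamma,1].$$
Equation (1) has exactly three solutions for $\beta_\star<\beta<\beta^\star$, two at each endpoint, and one at every other load. There is a load $\beta_{\rm o}\in(\beta_\star,\beta^\star)$ such that the true solution is the largest one for $\beta<\beta_{\rm o}$ and the smallest one for $\beta>\beta_{\rm o}$.

(c) If $7/8\le\alpha\le9/10$, then (1) has at least five solutions on a nonempty open set of pairs $(\gamma,\beta)$.

*Proof:* See Appendix D.

### B. System loads at high SNR

**Theorem IV.3.** Fix $\alpha\in(0,1)$, and let $H$ be the entropy of $X$ in nats. As $\gamma\to\infty$, we have $s_m=s_0+O(1/\gamma)$, $s_M=\gamma-8+O(1/\gamma)$, and
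$$\beta_\star=\frac{1-s_0/\gamma}{s_0M(s_0)}+O(\gamma^{-2}),\tag{6}$$
$$\beta^\star=\frac{8\,e^{\gamma/8-1}}{\sqrt{\pi\alpha(1-\alpha)}\;\gamma^{3/2}}\Big(1+\frac{8+\pi^2+\lambda^2}{2\gamma}+O(\gamma^{-2})\Big),\tag{7}$$
$$\beta_{\rm o}=\frac1{2H}\ln\frac{\alpha\gamma\ln\gamma}{2H}+o(1).\tag{8}$$

*Proof:* See Appendix E.

Thus a good solution exists up to a load exponential in $\gamma$, but it is the true solution only up to a logarithmic load. Expansion (7) also shows that the lower bound of [1] on $\beta^\star$ is asymptotically exact.

**Corollary IV.4.** We have $\gamma_c(0.95)<16.6$, which is about $12.2$ dB. For every $\alpha\in(0,1)$, $\lim_{\gamma\to\infty}\beta_\star\le\sqrt{2e}/\alpha$.

*Proof:* See Appendix E.

Hence the condition $\gamma\ge4(3+2\sqrt2)\approx23.3$ of [1] is not necessary for coexistence in general. The lower bound of [1] on $\beta_\star$ tends to $\sqrt{e/(4\pi\alpha(1-\alpha))}$. At $\alpha=0.99$ this exceeds $4.6$, whereas the true limit is below $2.36$. Both discrepancies arise because the relevant effective SNR stays bounded, so high-SNR bounds on the MMSE do not apply.

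## V. Conclusions

The three-solution picture of [1] holds for the exact equation when $\alpha\le4/5$, when $\alpha$ is near $1$, and uniformly in $\alpha$ at high SNR. It fails at some SNRs for every $\alpha\in[7/8,9/10]$. We have not classified the remaining range $4/5<\alpha<\alpha_1$, $\gamma<\gamma_0$, and we do not know whether five is the largest possible number of solutions. The constants $\alpha_1$ and $\gamma_0$ come from compactness and are not computed.

## Appendix A: Proof of Lemma III.1

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Put $C=\cosh h$, $S=\sinh h$, and
$$c=\frac{1-\alpha}{\alpha}e^{s/2},\qquad g=\frac{1+cC}{c+C},\qquad f=\frac{(1+cC)^2}{(c+C)^3}.$$
The variable $h=\sqrt s\,Y$ has density $\alpha e^{-s/2}\varphi_s(h)(c+C)$, and $\operatorname{Var}(X|Y)=(1+cC)/(c+C)^2$. Therefore
$$M=\alpha e^{-s/2}\int\varphi_sg\,dh,\qquad D=\alpha s^2e^{-s/2}\int\varphi_sf\,dh .\tag{9}$$
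These functions and their $s$-derivatives are jointly continuous in $(\alpha,s)\in(0,1]\times(0,\infty)$.

As $s\to0$, $M\to\alpha$ and $D\sim\alpha^2s^2$, so $\Gamma\to-\infty$. If $\alpha=1$, then $c=0$, and dominated convergence gives $D\to0$ and $s^2M/D\to2$ as $s\to\infty$.

Now let $\alpha<1$. Define
$$\ell(u)=\tfrac14\operatorname{sech}^2(u/2),\qquad p=\ell*\varphi_s,\qquad P(y)=\int_0^yp(u)\,du .$$
Write $c=\cosh\theta$, with $\theta\ge0$ if $c\ge1$, and $\theta=i\vartheta$, $0<\vartheta<\pi/2$, if $c<1$. Put $\tau=\tanh\theta$ and $w=1-\tau^2=c^{-2}$. Unless an argument is shown, $P,p,p',\dots$ are evaluated at $\theta$. Formulas at $c=1$ are understood as limits.

Integrate the identity
$$\frac{2\sinh\theta}{c+C}=\tanh\frac{\theta+h}2+\tanh\frac{\theta-h}2$$
against $\varphi_s$. This gives
$$\int\frac{\varphi_s}{c+C}\,dh=\frac{2P}{\sinh\theta},\tag{10}$$
first for real $\theta$ and then, by analytic continuation, for $\theta=i\vartheta$. We have $\dot\theta=1/(2\tau)$, $\dot\tau=w/(2\tau)$ and $\dot w=-w$. By the heat equation, $d/ds$ acts on $P,p,p',\dots$ as
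$$\tfrac12\partial_\theta^2+\tfrac1{2\tau}\partial_\theta .\tag{11}$$
Since $g=c-\sinh^2\theta/(c+C)$, equations (9)–(11) yield
$$M=(1-\alpha)(1-2\tau P),\qquad D=(1-\alpha)s^2Q,\qquad Q\triangleq p+\tau p'+\frac w\tau P .\tag{12}$$
For $c>1$ we split $Q$ as
$$Q=Q_0+w\Omega,\qquad Q_0=p+p',\qquad \Omega=\frac P\tau-\frac{p'}{1+\tau}.\tag{13}$$

We have $1-\tanh(u/2)=e^{-u/2}\operatorname{sech}(u/2)$ and $\ell+\ell'=\frac14e^{-u/2}\operatorname{sech}^3(u/2)$. Completing the square gives
$$1-2P=e^{s/8-\theta/2}J_1,\qquad Q_0=\tfrac14e^{s/8-\theta/2}J_3,\tag{14}$$
where $J_r=\int\operatorname{sech}^r(u/2)\,\varphi_s(u-\theta+s/2)\,du$. The kernel $\operatorname{sech}(u/2)$ has mass $2\pi$ and, once normalized, variance $\pi^2$. For $\operatorname{sech}^3(u/2)$ these values are $\pi$ and $\pi^2-8$.

As $s\to\infty$, $w=O(e^{-s})$ and $\theta=s/2+\lambda+O(e^{-s})$. Expanding the Gaussian factor gives
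$$J_1=\sqrt{\frac{2\pi}s}\Big(1-\frac{\pi^2+\lambda^2}{2s}+O(s^{-2})\Big),\qquad J_3=\tfrac12J_1\,(1+O(1/s)).$$
Substitution in (12)–(14) gives the expansion of $M$ and $s^2M/D=8+O(1/s)$. The remaining claims follow. ∎

## Appendix B: Auxiliary Lemmas

A pair $(c,s)$ determines $\alpha$, so we may use it as a coordinate. Let $\langle\cdot\rangle$ be the mean over $h$ with weight proportional to $\varphi_sf$. Define
$$n=\frac{cS}{1+cC},\qquad \nu(c,s)=\langle n^2\rangle,\qquad \Phi(c,s)=sQ+2\tau P\quad(c>0).$$
By (12), $\frac d{ds}(sM)=(1-\alpha)(1-\Phi)$. Hence (3) gives
$$\Gamma>0\iff\Phi>1,\qquad (1-\alpha)\dot\Phi=\dot D/s .\tag{15}$$

**Lemma B.1.** The means $\nu$ and $\langle h^2\rangle$ are nondecreasing in each of $c$ and $s$. Moreover,
$$\frac{2\dot D}{D}=\frac3s-1+\Big\langle n^2-\frac{nh}s+\frac{h^2}{s^2}\Big\rangle>\frac3s-1+\frac34\nu ,\tag{16}$$
and, for $c>1$,
$$\tau^2\nu=1-\frac{2wP}{\tau Q}.\tag{17}$$

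*Proof:* Both $\partial_s\ln\varphi_s$ and
$$\partial_c\ln f=\frac{2C}{1+cC}-\frac3{c+C}$$
increase with $|h|$. The functions $n^2$ and $h^2$ are nondecreasing in $|h|$, and $n^2$ is nondecreasing in $c$. Two nondecreasing functions of $|h|$ have nonnegative covariance, which proves the monotonicity.

Using $1+cC+S^2=C(c+C)$, one finds
$$c\,\partial_cf+\partial_h(nf)=\frac{c^2S^2}{(c+C)^3}=n^2f .$$
Differentiate (9) with $\dot c=c/2$, insert this identity, and integrate by parts. This gives the equality in (16). The expression inside the mean equals $\frac34n^2+(h/s-n/2)^2$, which gives the inequality.

Finally, $(1+cC)^2-(c^2-1)S^2=(c+C)^2$, so $(1-\tau^2n^2)f=1/(c+C)$. Now (17) follows from (10) and $\int\varphi_sf=cQ$. ∎

The logistic law is a Gaussian scale mixture [13]. Explicitly, its characteristic function is $\pi\xi/\sinh\pi\xi=\prod_{j\ge1}(1+\xi^2/j^2)^{-1}$. Thus, for all complex $y$,
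$$p(y)=\mathbb E\,\varphi_v(y),\qquad v=s+\sum_{j\ge1}2E_j/j^2,\tag{18}$$
where the $E_j$ are independent unit exponentials. The variable $v$ has mean $\bar v=s+\pi^2/3$, variance $2\pi^4/45$ and third central moment $16\pi^6/945$. Jensen's inequality gives $p(0)\ge(2\pi\bar v)^{-1/2}$.

**Lemma B.2.** Let $s\ge3$, $x_0=-p''(0)/p(0)$ and $x=1/(s+5/2)$. Then
$$1/\bar v\le x_0\le x,\qquad \nu(1,s)=(1-2x_0)/3,\qquad 0\le-p'(y)\le xy\,p(y)\quad(y\ge0).$$
If also $s\le4.4$, then $p(0)\ge1.016\,(2\pi\bar v)^{-1/2}$.

*Proof:* By (18) and Jensen's inequality, $x_0=\mathbb Ev^{-3/2}/\mathbb Ev^{-1/2}\ge(\mathbb Ev^{-1/2})^2\ge1/\bar v$.

At $c=1$ we have $f=2\ell$, $n=\tanh(h/2)$, $\ell'=-n\ell$ and $\ell''=\frac12(3n^2-1)\ell$. Writing $p''(0)$ as $\int\varphi_s\ell''$, as $-\int\varphi_s'\ell'$ and as $\int\varphi_s''\ell$ gives
$$x_0=\frac{1-3\nu}2=\frac{\langle nh\rangle}s=\frac1s-\frac{\langle h^2\rangle}{s^2}\qquad(c=1).\tag{19}$$
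The density proportional to $\varphi_s\ell$ has Fisher information $1/s+b$, where $b=\langle1-n^2\rangle/2=(1+x_0)/3$. The Cramér–Rao inequality $\langle h^2\rangle\ge1/(1/s+b)$ and (19) give $x_0\le1/(s+1/b)$. Since $b\le1/2$, we get $x_0\le1/5$. Then $b\le2/5$, and so $x_0\le x$.

The ratio $-p'(y)/(yp(y))$ is the mean of $1/v$ after tilting by $\varphi_v(y)$. Its derivative in $y^2$ is minus half a variance. It therefore lies in $[0,x_0]$.

For the last claim, apply $(1+u)^{-1/2}\ge1-\frac u2+\frac{3u^2}8-\frac{5u^3}{16}$ with $u=v/\bar v-1$. This gives
$$\sqrt{2\pi\bar v}\,p(0)\ge1+\frac{\pi^4}{60\bar v^2}-\frac{\pi^6}{189\bar v^3}.$$
The right side decreases for $s\ge3$ and exceeds $1.016$ at $s=4.4$. ∎

**Lemma B.3.** At fixed $c$, $\Phi$ increases with $s$ on $(0,\infty)$ if $c\le1$, and on $[2\theta,\infty)$ if $c>1$. Moreover, $\Phi>1$ when $c\le1/\sqrt2$ and $s\ge3$, and when $c\le1$ and $s\ge3.2$.

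*Proof:* We have $\Phi=1+c^{-1}\int\varphi_s(sf-g)\,dh$, and $s\varphi_s(h)$ increases with $s$. If $c\le1$, then $g$ is nonincreasing in $|h|$, so $\int\varphi_sg$ is nonincreasing in $s$. This proves the first case.

If $c>1$, the heat equation gives
$$\partial_s\Phi=\Big[p+2\tau p'+\frac s2(p''+\tau p''')\Big]+\frac w\tau\Big(P+\frac s2p'\Big).$$
The last term is positive, because $P\ge\theta p$ and $sp'\ge-\theta p$ by (18). With $r=s/v\le1$ and $y=\theta/v\le1/2$, the bracket equals
$$\mathbb E\Big[\varphi_v(\theta)\Big((1-r)(1-2\tau y)+\frac{r+sy^2}2(1-\tau y)\Big)\Big]>0 .$$

Now let $\theta=i\vartheta$ and $s\ge3$. By (18),
$$p\ge p(0),\qquad \tau p'\ge\vartheta\tan\vartheta\;\mathbb E[\varphi_v(0)/v],\qquad P/\tau\ge\vartheta\cot\vartheta\;p(0).$$
The coefficient of $P/\tau$ in $\Phi$ is $s+(s-2)\tan^2\vartheta\ge s(1+\frac13\tan^2\vartheta)$. The inequality $\arctan t\ge3t/(3+t^2)$ shows that this term contributes at least $sp(0)$. By Jensen's inequality,
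$$\Phi\ge\frac{s}{\sqrt{2\pi\bar v}}\Big(2+\frac{\vartheta\tan\vartheta}{\bar v}\Big).$$
This exceeds $1.01$ for $s=3$, $\vartheta\ge\pi/4$, and exceeds $1.002$ for $s=3.2$, $\vartheta\ge0$. Monotonicity in $s$ finishes the proof. ∎

For $c\ge1$ and $s\ge3$, Lemma B.2 gives elementary lower bounds on $\nu$ and $\Phi$. Assume $x\theta^2<3$ and $x\tau\theta<1$, as is the case at all points used below. Put $A=w\theta/\tau$. Then $p+\tau p'\ge(1-x\tau\theta)p$, and
$$\frac Pp\le\int_0^\theta e^{x(\theta^2-y^2)/2}dy=\theta\sum_{k\ge0}\frac{(x\theta^2)^k}{(2k+1)!!}\le\frac{\theta}{1-x\theta^2/3}.$$
Hence (17) implies
$$\nu\ge\underline\nu\triangleq\frac{1-\varepsilon}{\tau^2(1+\varepsilon)},\qquad \varepsilon=\frac{A}{(1-x\theta^2/3)(1-x\tau\theta)} .\tag{20}$$
At $c=1$ this reads $\underline\nu=(1-2x)/3$, and $A=1$.

Also $p(y)\ge p(0)e^{-xy^2/2}$, so Jensen's inequality gives $P\ge\theta p(0)e^{-x\theta^2/6}$. For $s\le4.4$ we obtain
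$$\Phi\ge\underline\Phi\triangleq\frac{1.016}{\sqrt{2\pi\bar v}}\Big[s(1-x\tau\theta)e^{-x\theta^2/2}+(sA+2\tau\theta)e^{-x\theta^2/6}\Big].\tag{21}$$

We evaluate (20) and (21) at the points $(c,s)=(c_j,\sigma_j)$ below. For $j\ge7$ we take $\sigma_j=2\ln(4c_j)$, which corresponds to $\alpha=4/5$. Put $t_j=\sigma_j+2\ln(c_{j+1}/c_j)$ for $j\le13$, and $t_{14}=11$.

| $j$ | $c_j$ | $\sigma_j$ | $t_j\le$ | $12/(4-3\underline\nu)\ge$ | $\underline\Phi\ge$ |
|---|---|---|---|---|---|
| 1 | 1 | 3.2 | 3.565 | 3.581 | 1.018 |
| 2 | 1.2 | 3.4 | 3.709 | 3.752 | 1.004 |
| 3 | 1.4 | 3.63 | 3.898 | 3.934 | 1.003 |
| 4 | 1.6 | 3.84 | 4.076 | 4.119 | 1.003 |
| 5 | 1.8 | 4.03 | 4.241 | 4.305 | 1.003 |
| 6 | 2 | 4.2 | 4.436 | 4.491 | 1.003 |
| 7 | 2.25 | $2\ln9$ | 4.684 | 4.721 | 1.004 |
| 8 | 2.6 | $2\ln10.4$ | 4.970 | 5.043 | |
| 9 | 3 | $2\ln12$ | 5.390 | 5.397 | |
| 10 | 3.7 | $2\ln14.8$ | 5.952 | 5.976 | |
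| 11 | 4.9 | $2\ln19.6$ | 6.803 | 6.837 | |
| 12 | 7.5 | $2\ln30$ | 8.189 | 8.208 | |
| 13 | 15 | $2\ln60$ | 9.940 | 10.09 | |
| 14 | 36 | $2\ln144$ | 11 | 11.35 | |

These points satisfy $\sigma_j\ge2\ln(4c_j)$ for all $j$, and $\sigma_{j+1}\le t_j$ for $j\le13$.

**Lemma B.4.** We have $\dot D>0$ in each of the following regions:

- $s\le3$;
- $c\ge1/\sqrt2$ and $s\le3.2$;
- $c\ge c_j$ and $s\le t_j$, for any $j\in\{1,\dots,14\}$.

*Proof:* The first case is immediate from (16).

For $c\le1$ we have $1+cC\le\frac{1+c}2(1+C)\le c+C\le1+C$. Hence $f\le2/((1+c)(1+C))$ and $n^2f\ge c^2S^2/(1+C)^3$. It follows that
$$\nu(c,s)\ge\tfrac12c^2(1+c)\,\nu(1,s).$$
Since $\nu(1,3)\ge7/33$, we get $\nu(1/\sqrt2,3)>1/12$. Monotonicity of $\nu$ and (16) give the second case.

If $c\ge c_j$ and $\sigma_j\le s\le t_j$, then $\nu(c,s)\ge\underline\nu(c_j,\sigma_j)$. The table gives $s<12/(4-3\nu)$, so $\dot D>0$ by (16). Smaller values of $s$ are covered by induction, since $\sigma_1=3.2$ and $\sigma_{j+1}\le t_j$. ∎

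## Appendix C: Proof of Theorem III.2

For $c>1$, put $D_0=s^2Q_0$ and $D_1=s^2w\Omega$, so that $D=(1-\alpha)(D_0+D_1)$.

The kernel $\ell+\ell'$ is log-concave, with logarithmic derivative in $(-2,1)$. The function $(\theta-u)^2/s$ is jointly convex in $(\theta,u,s)$. Treating $\theta$ and $s$ as independent variables, and using Prékopa's theorem, we obtain
$$\ln(\sqrt s\,Q_0)\ \text{is concave in }(\theta,s),\qquad -2<\partial_\theta\ln Q_0<1.\tag{22}$$

### Part (a)

The first claim is in Lemma B.4. For the second, let $\alpha\ge4/5$.

Suppose first that $c\le\cosh8$. By Lemma B.1, $\langle n^2\rangle$ and $\langle h^2\rangle$ are at most their limits as $s\to\infty$ at $c=\cosh8$. These limits are respectively less than $1$ and finite, since $|n|<1$ and $f$ decays exponentially. As $nh\ge0$, the equality in (16) gives $\dot D<0$ for all $s$ beyond an absolute constant.

Suppose now that $\theta>8$. Here $\theta<\ln2c<s/2$. Put $y=-\partial_\theta\ln Q_0$. We have $\partial_\theta y\ge0$ by (22), and $\partial_\theta y\le1/s$ because $Q_0$ is the convolution of a positive function with $\varphi_s$. By (14) and symmetry, $y=1/2$ at $\theta=s/2$. Thus $\theta/s\le y\le1/2$, and (11) gives
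$$\frac{2\dot D_0}{D_0}=\frac4s+y^2-\partial_\theta y-\frac y\tau\le\frac4s-\frac y2<0 .$$
Since $|\ell^{(k)}|\le\ell$ for $k\le3$, we have $|p^{(k)}|\le p$ for these $k$. As $\dot\tau>0$, (11) and (13) give $\dot\Omega\le2p$. On the other hand, $\Omega\ge\theta p>8p$. Since $s>16$, it follows that
$$\dot D_1=s^2w\big[(2/s-1)\Omega+\dot\Omega\big]<0 .$$

### Part (b)

Let $\alpha\le4/5$, so that $s\le2\ln4c$. If $s>3$, then $c>1$. If $c_j\le c\le c_{j+1}$, then $s\le2\ln4c_{j+1}\le t_j$. Together with row 14, Lemma B.4 therefore gives $\dot D>0$ on $(0,11]$. Since $D\to0$, it suffices to prove that $\ddot D<0$ at every critical point with $s\ge11$.

For $s\ge11$ we have $w\le16e^{-s}<3\cdot10^{-4}$ and $\theta\ge s/2-0.7$. Since $\ddot\theta=-w/(4\tau^3)$, (22) gives
$$\frac{d^2}{ds^2}\ln D_0\le-\frac3{2s^2}+\frac w{2\tau^3}\le-\frac{1.48}{s^2}.\tag{23}$$

Next we show that $D_1$ is small. By (22), $e^{2\theta}Q_0$ increases with $\theta$. Evaluate it at $\theta=s/2-0.7$ using (14), and apply Jensen's inequality to $J_3$. This gives
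$$e^{2\theta}Q_0\ge\frac{\pi}{4\sqrt{2\pi s}}\exp\Big(\frac{7s}8-1.05-\frac{\pi^2-8+0.49}{2s}\Big).$$
As $w\le4e^{-2\theta}$, we obtain
$$\delta\triangleq w/Q_0\le41\sqrt s\,e^{-7s/8}\le1.1/s^2\qquad(s\ge11).\tag{24}$$

Fourier inversion gives $|p^{(k)}|\le(2\pi s)^{-1/2}s^{-k/2}\,\mathbb E|Z|^k$. Hence $p\le0.121$ and $|p^{(k)}|\le0.03$ for $1\le k\le5$. By (11), $|\dot P|\le0.076$, while $\ddot P$ and the first two $s$-derivatives of $p'$ are at most $0.031$ in modulus. Also $P\le1/2$, and $1-\tau$, $|\dot\tau|$, $|\ddot\tau|$ are below $2\cdot10^{-4}$. Thus (13) gives
$$0<\Omega\le0.52,\qquad|\dot\Omega|\le0.1,\qquad|\ddot\Omega|\le0.05 .$$
The first two derivatives of $s^2w$ are at most $s^2w$ in modulus. Consequently $|\dot D_1|$ and $|\ddot D_1|$ are at most $s^2w=\delta D_0$.

At a critical point of $D$ we have $\dot D_0=-\dot D_1$. By (23) and (24),
$$\frac{\ddot D_0+\ddot D_1}{D_0}\le-\frac{1.48}{s^2}+\delta^2+\delta<0 .$$
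This proves (b) for $\alpha\le4/5$.

For $\alpha=1$, $D$ is proportional to $s^{3/2}e^{-s/2}\int e^{-h^2/(2s)}\operatorname{sech}^3h\,dh$. Prékopa's theorem gives $\frac{d^2}{ds^2}\ln D\le-3/(2s^2)$, so $\dot D$ has exactly one zero, and it is simple. By (a), for $\alpha\ge4/5$ all zeros of $\dot D$ lie in $(3,s_\infty)$. On $[3,s_\infty]$, $\dot D$ and $\ddot D$ converge uniformly as $\alpha\to1$. The zero therefore remains unique and simple for $\alpha$ near $1$.

### Part (c)

If $\alpha\le4/5$ or $\alpha=1$, then (b), (3) and Lemma III.1 show that $\Gamma$ first increases and then strictly decreases to $0$. The implication follows.

Let $4/5<\alpha<1$ and $\dot D(s)\le0$. By (15), we must show that $\Phi(c,s)>1$.

*Case $c\le1$.* Lemma B.4 gives $s>3$, and $s>3.2$ if $c\ge1/\sqrt2$. Lemma B.3 applies.

*Case $c_j\le c\le c_{j+1}$ with $j\le6$.* Lemma B.4 gives $s>t_j$. The curve of constant activity rate through $(c_j,\sigma_j)$ reaches $(c,s')$ at $s'=\sigma_j+2\ln(c/c_j)\le t_j$. Along this arc $\dot D>0$, by Lemma B.4. Hence (15) and the table give
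$$\Phi(c,s')\ge\Phi(c_j,\sigma_j)>1 .$$
Since $s>s'\ge2\ln4c>2\theta$, Lemma B.3 gives $\Phi(c,s)>1$.

*Case $c\ge c_7$.* At activity rate $4/5$, row 7 gives $\Gamma(\sigma_7)>0$. By the shape of $\Gamma$ at that rate, it stays positive beyond $\sigma_7$. Thus $\Phi(c,2\ln4c)>1$. Our $\alpha$ exceeds $4/5$, so $s>2\ln4c$, and Lemma B.3 applies again.

For every $\alpha$, each zero of $\Gamma$ therefore has $\dot D>0$, and hence $\dot\Gamma>0$. With Lemma III.1, this shows that $\Gamma$ has exactly one zero $s_0$. The claim about $sM$ follows from (3).

### Part (d)

At $c=1$, equations (16), (19) and Lemma B.2 give
$$\frac{2\dot D}D=\frac4s-\frac23-\frac{8x_0}3\le\frac4s-\frac23-\frac8{3(s+\pi^2/3)}.$$
This is negative when $s^2+(\pi^2/3-2)s>2\pi^2$, and in particular for $s\ge3.89$. If $\alpha\ge7/8$, the value $c=1$ is reached at some $s\ge2\ln7>3.89$, so $\dot D<0$ there.

If also $\alpha\le9/10$, the value $c=15$ is reached later, at some $s\le2\ln135<t_{13}$. There $\dot D>0$ by Lemma B.4. So $D$ has a local minimum between these two points, and it is strict by analyticity. ∎

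## Appendix D: Proof of Theorem IV.2

*(a)* We have $\Upsilon(0^+)=\infty$ and $\Upsilon(\gamma)=0$. If $\gamma\le\gamma_c$, then (5) gives $\dot\Upsilon\le0$, and the zeros of $\dot\Upsilon$ are isolated by analyticity. So $\Upsilon$ is strictly decreasing.

If $\gamma>\gamma_c$, then $\Gamma(s)>1/\gamma$ for some $s$, and $s<\gamma$ because $\Gamma(s)<1/s$. So $\Upsilon$ increases somewhere, and takes some positive value at least three times.

*(b)* By Lemma III.1, $\Gamma=1/\gamma$ has at least two roots, and all roots are below $\gamma$. If $\alpha\le4/5$ or $\alpha\ge\alpha_1$, then Theorem III.2(b) and (3) show that there are exactly two.

For the remaining case, consider the compact set
$$\{(\alpha,s)\in[4/5,1]\times[3,s_\infty]:\ \dot D\le0\}.$$
By Theorem III.2(c), $\Gamma$ has a positive minimum on it. Choose $\gamma_0$ so that $1/\gamma_0$ is below this minimum. If $\alpha\ge4/5$ and $\gamma\ge\gamma_0$, every root in $(0,s_\infty]$ has $\dot\Gamma>0$, so there is at most one. There is at most one further root, since $\Gamma$ strictly decreases on $[s_\infty,\infty)$.

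By (5), $\Upsilon$ strictly decreases on $(0,s_m]$, strictly increases on $[s_m,s_M]$, and strictly decreases on $[s_M,\gamma]$. This gives the two loads, the two regions and the number of solutions.

Next, $\beta\dot{\mathcal F}=\frac12M(\beta-\Upsilon)$, so a middle solution is a local maximum of $\mathcal F$. For $\beta\in[\beta_\star,\beta^\star]$, let $s_b<s_g$ be the extreme solutions, and put
$$\Delta(\beta)=2\beta\big(\mathcal F(s_g)-\mathcal F(s_b)\big)=\int_{s_b}^{s_g}M(\beta-\Upsilon)\,ds .$$
This function is continuous, with $\Delta(\beta_\star)<0<\Delta(\beta^\star)$. Because $s_b$ and $s_g$ are stationary points of $\mathcal F$, we have $\Delta'(\beta)=2(I(s_g)-I(s_b))>0$ in the interior. The unique zero of $\Delta$ is $\beta_{\rm o}$.

*(c)* Write (1) as $\chi_\beta(s)=1/\gamma$, where
$$\chi_\beta=1/s-\beta M,\qquad \dot\chi_\beta=(\beta D-1)/s^2 .$$
Let $\hat s$ be the strict local minimum from Theorem III.2(d), and put $\hat\beta=1/D(\hat s)$. Then $\chi_{\hat\beta}$ strictly increases on an interval $[a,b]$ with $\hat s$ in its interior. Also $\chi_{\hat\beta}(\hat s)=\Gamma(\hat s)>0$ by Theorem III.2(c). For $\beta$ slightly below $\hat\beta$, we therefore have
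$$\chi_\beta(a)<\chi_\beta(\hat s)<\chi_\beta(b),\qquad\chi_\beta(\hat s)>0,\qquad\dot\chi_\beta(\hat s)<0 .$$
Set $\gamma=1/\chi_\beta(\hat s)$. Since $\chi_\beta(0^+)=\infty$ and $\chi_\beta(\infty)=0$, the function $\chi_\beta-1/\gamma$ has signs $+,-,+,-,+,-$ at six successive points: near $0$, at $a$, just below $\hat s$, just above $\hat s$, at $b$, and at a large $s$. These signs persist under small changes of $(\gamma,\beta)$, and they give at least five solutions. ∎

## Appendix E: Proofs of Theorem IV.3 and Corollary IV.4

*Transition load.* The only zero $s_0$ of $\Gamma$ is simple. Hence $s_m=s_0+O(1/\gamma)$ and $s_M\to\infty$. Since $sM$ is stationary at $s_0$, we have $s_mM(s_m)=s_0M(s_0)+O(\gamma^{-2})$. Substitution in $\beta_\star=(1-s_m/\gamma)/(s_mM(s_m))$ gives (6).

*Critical load.* By (4), $\gamma=1/\Gamma(s_M)=s_M+8+O(1/s_M)$. So $u=\gamma-s_M$ equals $8+O(1/\gamma)$. It follows that
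$$ue^{-u/8}=8e^{-1}\big(1+O(\gamma^{-2})\big),\qquad s_M^{-1/2}=\gamma^{-1/2}\big(1+4/\gamma+O(\gamma^{-2})\big).$$
Inserting these and (4) in $\beta^\star=u/(\gamma s_MM(s_M))$ gives (7).

*Jump load.* Fix $z\in\mathbb R$, and define $\beta$ by
$$2H\beta=\ln\frac{\alpha\gamma\ln\gamma}{2H}+z .$$
For large $\gamma$ this load lies in $(\beta_\star,\beta^\star)$. Since $s_M\le s_g\le\gamma$, and $H-I(s)=\frac12\int_s^\infty M$ is exponentially small, we have $2\beta\mathcal F(s_g)=2H\beta+o(1)$.

Since $s_b\le s_m$ is bounded, (1) forces $s_b\to0$, and then $\alpha\beta s_b\to1$. Hence $2\beta I(s_b)\to1$ and $2\beta\mathcal F(s_b)=\ln(\alpha\beta\gamma)+o(1)$. Thus $\Delta(\beta)\to z$. As $\Delta$ is increasing and $z$ is arbitrary, (8) follows. ∎

*Corollary IV.4.* For $\alpha=0.95$ and $s=2\ln19$ we have $c=1$. By (12), $M=1-\alpha$ and $D=2(1-\alpha)s^2p(0)$. Therefore
$$\Gamma(s)\ge\frac1s-\frac{\sqrt{2\pi(s+\pi^2/3)}}{2s^2}>0.0603>\frac1{16.6}.$$
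Finally, $g\ge1/C\ge e^{-h^2/2}$, so (9) gives $M(1)\ge\alpha/\sqrt{2e}$. By (6), $\lim\beta_\star=1/\max_s sM(s)\le1/M(1)\le\sqrt{2e}/\alpha$. ∎
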